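# A fixed amount of dependency models every Rayleigh signal with small loss per position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a signal whose positions all depend on each other can be replaced by a model in which each position depends on a fixed number of others. We show that this is possible for every Rayleigh distribution, that is, every binary distribution whose positions stay negatively correlated under all position-specific reweightings. For every ordering of its $n$ positions, such a distribution is within Kullback–Leibler divergence $\varepsilon n$ of a Bayesian network with $\exp(\varepsilon^{-O(1)})$ parents per position. The same holds over the DNA alphabet if the covariance matrix has bounded absolute row sums under all reweightings. For strongly Rayleigh distributions, which include determinantal processes and random spanning trees, it suffices that each position reads $O(\varepsilon^{-18})$ others through a greedily built decision tree. Both bounds are optimal up to the exponent of $\varepsilon$. For fixed $\varepsilon$, the models can be trained in polynomial time from $O(\log n)$ sequences.

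## 1 Introduction

A generative model of a DNA signal can afford only a few of the dependencies that the signal may contain. Position weight matrices (PWMs) keep none. Brejová, Brown and Vinař [9] proposed higher-order trees (HOT models), in which each position depends on at most $k$ others, not necessarily adjacent. They reduced the choice of the best model to a minimum spanning hypertree problem and proved that problem NP-hard. Yet they found that a greedy choice did well in practice, and they asked how much training data such models need.

Behind these observations lies a more basic question: when is a fixed $k$ enough? The true distribution has no reason to be a HOT model. If positions compete, or if a match in one place compensates for a mismatch in another, every position may interact with all the others. Some assumption is necessary. For example, a uniformly random word of a suitable linear code of rate $1/2$ looks uniform on every small set of positions, so every model of fixed order loses half a bit per position on it.

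Here, we show that negative dependence is a sufficient assumption. Our main class, defined in Section 2, consists of the *Rayleigh* distributions. They need no underlying sparse graph, no parametric form and no bound on the strength of interactions. In Section 3 we prove that each of them has a HOT model that loses at most $\varepsilon$ per position, with an order that depends only on $\varepsilon$. The positions may be generated in any prescribed order, so the hard search over orderings is unnecessary for this guarantee. The proof also covers four-letter signals with dependencies of both signs, provided that their covariances have bounded absolute row sums under reweighting.

The order that we obtain is exponential in a power of $1/\varepsilon$. We show that this is unavoidable, even for random spanning trees. However, the cost comes from fixing the dependencies in advance. For *strongly Rayleigh* signals, a position need only read polynomially many others, if it always reads next the one with which it is currently most correlated. The reason is a new inequality that bounds the information in a noisy copy of many positions by their pairwise covariances.

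In Section 4 we turn these results into training algorithms. For our classes of signals and fixed $\varepsilon$, they run in polynomial time, use $O(\log n)$ sequences, and come within $2\varepsilon$ per position of the true distribution. They therefore compete with models of every order. Earlier efficient algorithms compete with trees or with networks on a given chordal skeleton [5], or recover a determinantal process under assumptions on the entries and cycles of its kernel [21]. Those guarantees are finer than ours, which concern the loss per position.

Our results are asymptotic. The constants are too large to matter for a window of twelve bases, and we make no claim that particular splice sites satisfy our assumptions.

## 2 Signals and their models

A *signal* is the distribution $\mu$ of a random sequence $X=(X_1,\dots,X_n)$ over an alphabet of $q\ge2$ letters. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. Our assumptions on $\mu$ are invariant under permuting positions, so the numbering of the positions is arbitrary.

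A *HOT model of order $k$* is a Bayesian network in which each position has at most $k$ parents. In a *context tree model of depth $d$*, each position $i$ has a decision tree of depth at most $d$ that reads positions before $i$, and each leaf holds a distribution for $X_i$. Such tables are standard in Bayesian networks [7], and they resemble the maximal dependence decomposition of Burge and Karlin [10]. A binary context tree model of depth $d$ is a HOT model of order less than $2^d$.

The *loss* of a model $Q$ is the divergence $D(\mu\|Q)$. Let $W_i$ be the *context* of position $i$, meaning the letters at its parents or the leaf reached in its tree. Then

$$D(\mu\|Q)\ \ge\ \sum_{i=1}^n H(X_i\mid W_i)-H(X),\tag{1}$$

with equality when $Q$ uses the true conditional distributions. For a HOT model, the sum is the weight of its hypertree in [9].

**Classes of signals.** Fix a reference letter $0$, and let $Z=Z(X)$ be the vector of the indicators $\mathbf 1[X_i=a]$ over all positions $i$ and letters $a\ne0$. For binary signals, $Z=X$. The *reweighting* of $\mu$ by a real vector $h$ is
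$$\mu_h(x)\ \propto\ \mu(x)\,e^{\langle h,Z(x)\rangle}.$$
In other words, we multiply $\mu$ by a PWM and normalize. Let $C^h$ be the covariance matrix of $Z$ under $\mu_h$. We consider three classes.

- A signal is *$L$-limited* if the absolute values in every row of every $C^h$ sum to at most $L$.
- A binary signal is *Rayleigh* [22] if all off-diagonal entries of every $C^h$ are nonpositive.
- A binary signal is *strongly Rayleigh* [6] if $g(z)=\mathbb E\prod_i z_i^{X_i}$ is *stable*, that is, nonzero whenever all $z_i$ have positive imaginary parts.

For DNA, a binary signal can record where a site matches the consensus. Negative correlation then expresses compensation between positions.

We use the following results of Borcea, Brändén and Liggett [6]. Strongly Rayleigh signals are Rayleigh. Their class is closed under reweighting, taking marginals, and conditioning on the values of positions. It contains determinantal processes with Hermitian kernels, and in particular uniform spanning trees. Finally, every member is a marginal of a strongly Rayleigh signal with a constant number of ones.

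We also use a theorem of Brändén [8]: a real stable polynomial $f$ of degree at most one in each variable satisfies $\partial_if\,\partial_jf\ge f\,\partial_i\partial_jf$ at all real points.

For a binary signal, write $m_i=\mathbb EX_i$, $C_{ij}=\operatorname{Cov}(X_i,X_j)$, and
$$\kappa_{ijl}=\mathbb E\,(X_i-m_i)(X_j-m_j)(X_l-m_l).$$

**Lemma 1.** *A strongly Rayleigh signal satisfies $\sum_{j\ne i}|C_{ij}|\le C_{ii}$ for every $i$. For distinct $i,j,l$, it satisfies*
$$\kappa_{ijl}^2\ \le\ -4\,C_{ij}C_{il}C_{jl}.$$

*Proof.* Extend the signal to a strongly Rayleigh signal with a constant number of ones. Each row of the extended covariance matrix sums to zero, and its off-diagonal entries are nonpositive. This gives the first claim, which is well known.

For the second claim, take the marginal on the three positions and call them $1,2,3$. Put
$$f(z)=\mathbb E\prod_{a=1}^3\bigl(1+z_a(X_a-m_a)\bigr)=1+\sum_{a<b}C_{ab}z_az_b+\kappa_{123}z_1z_2z_3.$$
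Then $f(z)=g(y)\prod_a(1-m_az_a)$, where $y_a=(1+(1-m_a)z_a)/(1-m_az_a)$. Each of these real Möbius maps has determinant one and so preserves the upper half-plane. Hence $f$ is stable.

Brändén's inequality at $(0,0,z)$ reads $C_{13}C_{23}z^2-\kappa_{123}z-C_{12}\ge0$. It holds for all real $z$, so the discriminant is nonpositive. □

## 3 Choosing the dependencies

We compare our models with a predictor that sees all earlier positions, but sees them through Gaussian noise. We first show that this predictor is almost optimal on average. We then show that it can be imitated by reading few positions.

**Adding noise.** For $s\ge0$, let $U=sZ+G$, where $G$ is an independent standard Gaussian vector. We write $U_P$ for the restriction to a set $P$ of coordinates, $U_i$ for the coordinates of position $i$, and $U_{<i}$ for those of the earlier positions. By Bayes' rule, the law of $X$ given $U_P=u$ is the reweighting with $h_j=su_j-s^2/2$ on $P$ and $h_j=0$ elsewhere.

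**Lemma 2.** *Every signal satisfies*
$$\sum_i H(X_i\mid U_{<i})\le H(X)+n(q-1)e^{-s^2/8}.$$

*Proof.* By the chain rule,
$$H(X)\ge I(X;U)\ge\sum_i I(X_i;U_i\mid U_{<i})\ge\sum_i\bigl[H(X_i\mid U_{<i})-H(X_i\mid U_i)\bigr].$$
Let $p_a=\Pr(X_i=a)$, and let $f_a$ be the density of $U_i$ given $X_i=a$. The means of these Gaussians are at distance at least $s$, so $\int\sqrt{f_af_b}\le e^{-s^2/8}$ for $a\ne b$. Using $\log(1+x)\le\sqrt x$ and the subadditivity of the square root,
$$H(X_i\mid U_i)=\sum_a\int p_af_a\log\Bigl(1+\sum_{b\ne a}\frac{p_bf_b}{p_af_a}\Bigr)\le e^{-s^2/8}\sum_{a\ne b}\sqrt{p_ap_b}.$$
The last sum equals $(\sum_a\sqrt{p_a})^2-1\le q-1$. □

**Dependencies fixed in advance.** If covariances stay bounded, the noisy signal inherits two inequalities from the Gaussian distribution. Write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

**Lemma 3.** *Suppose that every $C^h$ has operator norm at most $L$. Then every Lipschitz function $f$ of $U_P$ satisfies*
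$$\operatorname{Var}f\le e^{Ls^2}\,\mathbb E|\nabla f|^2,\qquad \operatorname{Ent}(f^2)\le2e^{Ls^2}\,\mathbb E|\nabla f|^2.$$

*Proof.* We use transport along the heat flow [15, 18]. For $0\le t\le s$, let $\rho_t$ be the density of $tZ_P+G_P$, and let $b_t(u)=\mathbb E[Z_P\mid tZ_P+G_P=u]$. Differentiating the Gaussian mixture gives $\partial_t\rho_t=-\operatorname{div}(\rho_tb_t)$.

The field $b_t$ is smooth and bounded. Its Jacobian is $t$ times a principal submatrix of some $C^h$, so it has norm at most $Lt$. Thus the flow of $u'=b_t(u)$ carries the standard Gaussian density $\rho_0$ to $\rho_s$, and by Grönwall's inequality it is $e^{Ls^2/2}$-Lipschitz. Compose $f$ with this flow and apply the Gaussian Poincaré and logarithmic Sobolev inequalities [14], which are the two claims with $s=0$. □

The next lemma shows that a prediction with a bounded total covariance depends essentially on few coordinates.

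**Lemma 4.** *Suppose that $s>0$ and that every $C^h$ has operator norm at most $L$, where $L>0$. Let $Z_*$ be a coordinate outside $P$, and put*
$$\varphi_j(u)=|\operatorname{Cov}(Z_*,Z_j\mid U_P=u)|.$$
*Let $R,\delta>0$, and suppose that $\sum_{j\in P}\mathbb E\varphi_j\le R$. Put $M=s^2e^{Ls^2}$ and $\tau=\delta/(4MR)$. Then some $J\subseteq P$ with $|J|\le(R/\tau)\exp(LM/\tau^2)$ satisfies*
$$\mathbb E\bigl(\mathbb E[Z_*\mid U_P]-\mathbb E[Z_*\mid U_J]\bigr)^2\le\delta.$$

*Proof.* Let $J$ consist of the $j\in P$ with $\mathbb E\varphi_j>\tau\exp(-LM/\tau^2)$. It has the stated size. We claim that
$$\mathbb E\varphi_j^2\le4\tau\,\mathbb E\varphi_j\qquad\text{for }j\in P\setminus J.\tag{2}$$

The derivative of the conditional covariance in a unit direction $w$ is $s$ times the conditional third central moment of $Z_*$, $Z_j$ and $\langle w,Z_P\rangle$. By Cauchy–Schwarz, its absolute value is at most $s\sqrt L$. So $\varphi_j$ is $s\sqrt L$-Lipschitz.

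Let $\psi=\max(\varphi_j-\tau,0)$ and $p=\Pr(\varphi_j>\tau)$. Markov's inequality gives $p\le\mathbb E\varphi_j/\tau\le\exp(-LM/\tau^2)$. If $p>0$, Jensen's inequality on the support of $\psi$ and Lemma 3 give
$$\frac{LM}{\tau^2}\,\mathbb E\psi^2\ \le\ \log(1/p)\,\mathbb E\psi^2\ \le\ \operatorname{Ent}(\psi^2)\ \le\ 2LMp\ \le\ \frac{2LM}{\tau}\,\mathbb E\varphi_j.$$
Hence $\mathbb E\psi^2\le2\tau\,\mathbb E\varphi_j$, which also holds if $p=0$. Since $\varphi_j^2\le\psi^2+2\tau\varphi_j$, we obtain (2).

Now let $f(u)=\mathbb E[Z_*\mid U_P=u]$, so that $|\partial_jf|=s\varphi_j$. Given $U_J$, the signal is a reweighting of $\mu$, and the remaining noise is still independent. Lemma 3 therefore applies conditionally to $U_{P\setminus J}$ and gives
$$\mathbb E\operatorname{Var}(f\mid U_J)\le M\sum_{j\in P\setminus J}\mathbb E\varphi_j^2\le4\tau MR=\delta.\qquad\square$$

**Theorem 1.** *Let $0<\varepsilon\le1/2$, and let $\mu$ be Rayleigh or $L$-limited. There is a HOT model of order at most $\exp(\varepsilon^{-c})$ and loss at most $\varepsilon n$ in which all parents of position $i$ lie before $i$. The constant $c$ is absolute for Rayleigh signals, and depends only on $q$ and $L$ for $L$-limited signals.*

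*Proof.* Take $s^2=8\log(3q/\varepsilon)$, so that the error term in Lemma 2 is at most $\varepsilon n/3$. We will apply Lemma 4 to the coordinates of each position $i$, with $U_P=U_{<i}$. For an $L$-limited signal, we may assume $L\ge1$, and both hypotheses hold with $R=L$.

For a Rayleigh signal, write $C^h=V-A$, where $V$ is the diagonal part and $A$ is entrywise nonnegative. Since $C^h$ is positive semidefinite,
$$|w^{\top}Aw|\le|w|^{\top}A|w|\le w^{\top}Vw,$$
where $|w|$ is taken entrywise. As $V$ has entries at most $1/4$, the norm of $C^h$ is at most $1/2$, and the entries of $A$ sum to at most $n/4$.

This bounds the total covariance under one reweighting, but different positions use different observations. To compare them, put $r_{ij}(P)=-\mathbb E\operatorname{Cov}(X_i,X_j\mid U_P)$ for $i\ne j$. Condition on $U_P$, let $C$ be the resulting covariance matrix, and observe one more coordinate $U_l$. If $C_{ll}=0$, nothing changes. Otherwise, $\mathbb E[X_j\mid X_l]$ is affine in $X_l$ with slope $C_{jl}/C_{ll}$, and the law of total covariance gives
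$$\mathbb E\operatorname{Cov}(X_i,X_j\mid U_l)=C_{ij}-\lambda\,\frac{C_{il}C_{jl}}{C_{ll}},\qquad \lambda=\frac{\operatorname{Var}\mathbb E[X_l\mid U_l]}{C_{ll}}.$$

If $l\notin\{i,j\}$, then $C_{il}C_{jl}\ge0$, so adding $l$ to $P$ cannot decrease $r_{ij}$. If $l=i$, the covariance is multiplied on average by $1-\lambda$. Let $p$ be the current probability that $X_i=1$, and let $f_0,f_1$ be as in Lemma 2. Then
$$1-\lambda=\int\frac{f_0f_1}{(1-p)f_0+pf_1}\ge\int\min(f_0,f_1)\ge\frac12\Bigl(\int\sqrt{f_0f_1}\Bigr)^2=\frac12e^{-s^2/4}.$$

Let $R_i=\sum_{j<i}r_{ij}(\{1,\dots,i-1\})$. Adding the positions after $i$, and then $i$ itself, we get
$$\sum_iR_i\le2e^{s^2/4}\sum_{i\ne j}r_{ij}(\{1,\dots,n\})\le\frac n2e^{s^2/4}.$$
So $R_i\le R:=3e^{s^2/4}/(2\varepsilon)$ for all but at most $\varepsilon n/3$ positions. We give the exceptional positions no parents. Each has entropy at most $\log2$, so together they cost at most $\varepsilon n/3$.

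Now take any other position $i$, in either class of signals. Apply Lemma 4 with $\delta=(\varepsilon/6q)^4$ to each of its $q-1$ indicators, and let $J$ be the union of the resulting sets. Enlarging a set cannot increase the squared error. Thus
$$\Delta_a=\Pr(X_i=a\mid U_{<i})-\Pr(X_i=a\mid U_J)$$
satisfies $\mathbb E\Delta_a^2\le\delta$ for $a\ne0$, and $|\Delta_0|\le\sum_{a\ne0}|\Delta_a|$. Since $|x\log x-y\log y|\le\sqrt{|x-y|}$ on $[0,1]$,
$$H(X_i\mid U_J)-H(X_i\mid U_{<i})\le2(q-1)\delta^{1/4}\le\varepsilon/3.$$

Let the parents of $i$ be the positions that have a coordinate in $J$. Then $U_J$ is obtained from their letters $W_i$ and independent noise, so $H(X_i\mid W_i)\le H(X_i\mid U_J)$. By (1) and Lemma 2, the loss is at most $\varepsilon n$. Finally, $M$, $R$ and $1/\delta$ are bounded by fixed powers of $1/\varepsilon$, which gives the bound on the order. □

**A greedy rule.** Pairwise statistics can miss a dependency entirely, as when one position is the parity of two others. The next lemma rules out this behavior for strongly Rayleigh signals, with a bound that does not depend on the number of positions.

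**Lemma 5.** *If $\mu$ is strongly Rayleigh, $i\notin P$ and $C_{ii}>0$, then*
$$I(X_i;U_P)\ \le\ (e^{s^2}-1)\sum_{j\in P}\frac{C_{ij}^2}{C_{ii}}\ \le\ (e^{s^2}-1)\max_{j\in P}|C_{ij}|.$$

*Proof.* The second inequality follows from Lemma 1. For the first, we reveal the observation gradually. Let $Y(t)=tX_P+B(t)$, where $B$ is an independent Brownian motion, and identify $U_P$ with $Y(s^2)/s$. The conditional law of $X$ at time $t$ is a reweighting determined by $Y(t)$, so it is strongly Rayleigh. In this proof, $m$, $C$ and $\kappa$ denote its moments.

The filtering equation underlying stochastic localization [11, 12] states that, for every function $F$ of $X$,
$$d\,\mathbb E_tF=\sum_{l\in P}\operatorname{Cov}_t(F,X_l)\,d\widetilde B_l,$$
where $\widetilde B$ is a Brownian motion. By Itô's formula,
$$dm_i=\sum_{l\in P}C_{il}\,d\widetilde B_l,\qquad dC_{ij}=\sum_{l\in P}\kappa_{ijl}\,d\widetilde B_l-\sum_{l\in P}C_{il}C_{jl}\,dt.$$
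Let $v=(C_{ij})_{j\in P}$, and let $C_P$ be the covariance matrix of $X_P$. The drift of $|v|^2$ is
$$\sum_{j,l\in P}\kappa_{ijl}^2-2\,v^{\top}C_Pv.$$

For $j\ne l$, Lemma 1 gives $\kappa_{ijl}^2\le-4v_jv_lC_{jl}$. For $j=l$, we have $\kappa_{ijj}=(1-2m_j)v_j$ because $X_j$ is binary, and so $\kappa_{ijj}^2=v_j^2-4v_j^2C_{jj}$. The drift is therefore at most
$$|v|^2-6\,v^{\top}C_Pv\ \le\ |v|^2.$$

All these processes are bounded, so $\mathbb E|v(t)|^2\le e^t|v(0)|^2$. It follows that
$$\operatorname{Var}m_i(s^2)=\int_0^{s^2}\mathbb E|v(t)|^2\,dt\le(e^{s^2}-1)|v(0)|^2.$$
Bounding Kullback–Leibler divergence by $\chi^2$-divergence gives $I(X_i;U_P)\le\operatorname{Var}m_i(s^2)/C_{ii}(0)$. □

We define the *greedy tree* of position $i>1$ as follows. At each node, condition on the letters read so far, and read a position $j<i$ that maximizes $|\operatorname{Cov}(X_i,X_j)|$. The tree of position 1 is a single leaf.

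**Theorem 2.** *For every strongly Rayleigh signal and every $d\ge1$, the greedy trees of depth $d$, with the true conditional distributions at their leaves, have loss at most $\frac54\,n\,d^{-1/18}$.*

*Proof.* Fix $i>1$. Let $W^\ell$ be the node reached after $\ell$ steps, and let $\gamma_\ell$ be the absolute conditional covariance of $X_i$ with the position read there. The martingale $\mathbb E[X_i\mid W^\ell]$ has variance at most $1/4$. A binary position also has variance at most $1/4$, so the increment at step $\ell$ has conditional variance at least $4\gamma_\ell^2$. Hence
$$\sum_{\ell<d}\mathbb E\gamma_\ell^2\le\frac1{16},\tag{3}$$
and some $\ell<d$ has $\mathbb E\gamma_\ell\le1/(4\sqrt d)$.

Given $W^\ell$, the signal is still strongly Rayleigh. Apply Lemma 5 at each node of this level at which $X_i$ is not yet determined. This gives
$$H(X_i\mid W^d)\le H(X_i\mid W^\ell)\le H(X_i\mid U_{<i})+I(X_i;U_{<i}\mid W^\ell)\le H(X_i\mid U_{<i})+\frac{e^{s^2}}{4\sqrt d}.$$
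By (1) and Lemma 2, the loss per position is at most $e^{s^2}/(4\sqrt d)+e^{-s^2/8}$. Choose $e^{s^2}=d^{4/9}$. □

**Note on position weight matrices.** Lemma 5 also gives a test for when no dependencies are needed. Let $\sigma$ be the sum of the squared correlation coefficients over all pairs of nonconstant positions, divided by $n$. For a strongly Rayleigh signal, Lemmas 2 and 5 bound the loss of the best PWM by $n(e^{s^2}\sigma/4+e^{-s^2/8})$ for every $s$. For $0<\sigma\le1$, taking $e^{s^2}=\sigma^{-8/9}$ gives $\frac54n\sigma^{1/9}$. In this class, weak pairwise dependencies certify that a PWM has small loss per position.

**Limits of the two kinds of models.** The polynomial depth in Theorem 2 and the exponential order in Theorem 1 are both necessary.

**Theorem 3.**

*(a) For every $d\ge1$ and every multiple $n$ of $4d$, there is a strongly Rayleigh signal on which every context tree model of depth $d$, in any ordering, has loss at least $n/(10d)$.*

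*(b) For infinitely many $n$, there is a graph with $n$ edges such that every HOT model of order at most $n^{1/6}$ has loss $\Omega(n/\log^5n)$ on the edge indicators of its uniform spanning tree. Consequently, loss $\varepsilon n$ can require order $\exp(\Omega(\varepsilon^{-1/5}))$.*

*Proof.* (a) Take independent blocks of $4d$ positions, each with a single one in a uniformly random place. The generating polynomial is a product of linear forms with positive coefficients, so it is stable. The entropy is $\log(4d)/(4d)$ per position.

Fix $i$ and condition on the other blocks, which can only lower $H(X_i\mid W_i)$. Follow the branch on which all positions read in the block of $i$ are zero. It leaves $t\ge3d$ positions of that block unread, including $i$. Its leaf is reached with probability $t/(4d)$, and there $X_i=1$ with probability $1/t$. This leaf contributes
$$\frac1{4d}\Bigl(\log t+(t-1)\log\frac t{t-1}\Bigr)\ge\frac{\log(6d)}{4d}$$
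to the conditional entropy. By (1), the loss per position is at least $\log(3/2)/(4d)>1/(10d)$.

(b) Let $r$ be a large multiple of 4, and let $N=2^r$. Take the $r$-dimensional hypercube and join a new vertex, the apex, to all of its vertices. Then $n=N(r/2+1)$. Let $X$ be the uniform spanning tree. We construct a signal $X'$ that has larger entropy, but almost the same law on every small set of edges.

The hypercube edges of $X$ form a spanning forest $F$. Each component has exactly one vertex joined to the apex, which we call its root. Given $F$, the roots are independent and uniform in their components.

Call two vertices a *far pair* if their Hamming distance lies in $[r/4,3r/4]$, and call a component *good* if it contains a far pair. Let $\omega$ be an independent uniformly random ordering of all far pairs. In each good component, *mark* the first far pair that it contains.

At most $N/2$ pairs are marked. At each distance in the range there are at least $\frac N2\binom r{r/4}\ge\frac N2\sqrt N$ pairs, all equivalent under the symmetries of the hypercube. So each fixed pair is marked with probability at most $N^{-1/2}$.

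We obtain $X'$ as follows. Whenever the root of a component lies in its marked pair, replace the indicators of the two apex edges of that pair by independent fair bits. Given $(F,\omega)$, this turns two outcomes of probability $1/|K|$ into four equally likely outcomes in each good component $K$. Writing $K(u)$ for the component of $u$, we get
$$H(X')\ge H(X'\mid\omega)=H(X)+2\log2\,\sum_u\mathbb E\,\frac{\mathbf 1[K(u)\text{ is good}]}{|K(u)|^2}.\tag{4}$$

To estimate the sum, generate $X$ by Wilson's algorithm [23], rooted at the apex and started at $u$. The root of $K(u)$ is the last hypercube vertex on a random walk from $u$ to the apex. In continuous time, each coordinate flips at rate one, and the walk jumps to the apex at rate one.

With probability $1/e$, that jump occurs at a time $t\ge1$. Given such a $t$, the coordinates of the root differ from those of $u$ independently, each with probability $(1-e^{-2t})/2\in[0.43,0.5]$. By Chebyshev's inequality, $K(u)$ is good with probability at least $(1-8/r)/e\ge1/4$.

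Let $\Gamma(u,w)$ be the expected number of visits of this walk to $w$. The matrix $\Gamma$ is symmetric, with row sums $r+1$. If the algorithm treats $u'$ next, then $u'$ joins $K(u)$ only if the two independent walks meet in the hypercube. Thus
$$\mathbb E|K(u)|\le\sum_{u',w}\Gamma(u,w)\Gamma(u',w)=(r+1)^2.$$
By Markov's inequality, with probability at least $1/8$ the component is good and has at most $8(r+1)^2$ vertices. So (4) gives
$$H(X')-H(X)\ge\frac N{512(r+1)^4}\ge\frac n{512(r+1)^5}.$$

Now take any HOT topology of order $k\le n^{1/6}$, and let $S$ consist of a position $i$ and its parents. Let $E$ be the event that $S$ contains both apex edges of some marked pair. Its probability $\theta$ is at most $k^2/\sqrt N$, which is exponentially small in $r$.

Given any $(F,\omega)$ outside $E$, the laws of $X_S$ and $X'_S$ coincide. Indeed, when a root lies in a marked pair, either one of the two indicators is already a fair bit. Let $H_0$ be the common conditional entropy of position $i$ given its parents, on the complement of $E$. Conditioning on whether $E$ occurs gives
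$$H(X_i\mid W_i)\ge(1-\theta)H_0,\qquad H(X_i'\mid W_i')\le(1-\theta)H_0+\theta\log2+H(\mathbf 1_E).$$
Since the topology is acyclic, $\sum_iH(X'_i\mid W'_i)\ge H(X')$. By (1), the loss is at least
$$H(X')-H(X)-O\bigl(n\,k\,N^{-1/4}\bigr)=\Omega(n/r^5).$$
For the last claim, take $r$ to be a sufficiently small constant times $\varepsilon^{-1/5}$. □

On these spanning trees, Theorem 2 attains a smaller loss with depth $(\log n)^{O(1)}$. Choosing dependencies adaptively can therefore reduce exponentially the number of positions that are read.

**Note on earlier work on entropy.** The closest earlier result is due to Mészáros [17], who extended the tree entropy theorem of Lyons [16]. He showed that the entropy per site of determinantal processes converges along locally convergent, tight sequences of kernels. Austin and Podder [4] give a local entropy formula for Gibbs measures on locally tree-like graphs with strong spatial mixing. Theorem 1 is a uniform quantitative statement that needs neither a kernel nor a graph.

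For strongly Rayleigh signals, the entropy inequality of Anari, Oveis Gharan and Vinzant [2] bounds the loss of a PWM by $H(X)$. Alishahi and Barzegar [1] partition the positions into a bounded number of nearly independent groups, without describing the dependence between the groups. Neither result gives arbitrarily small loss per position.

Several of our tools come from elsewhere. Lemma 4 follows the idea of Friedgut's junta theorem [13] and its continuous analogue [3]. Eldan [12] used Gaussian observations to obtain mean-field approximations, and Nam, Sly and Zhang [19] used them to build an Ising model from local randomness. The expression $\kappa_{123}^2+4C_{12}C_{13}C_{23}$ in Lemma 1 is Cayley's hyperdeterminant written in cumulants [20].

## 4 Training the models

So far we have assumed that the signal is known. We now show that both kinds of models can be found from independent training sequences. The noise $U$ appears only in the analysis.

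**Theorem 4.** *Let $0<\varepsilon\le1/2$ and $0<\zeta\le1/2$. In each case below, with probability at least $1-\zeta$, we can compute from $m$ training sequences a model with loss at most $2\varepsilon n$, together with an estimate of $H(X)$ with error at most $2\varepsilon n$.*

*(a) For Rayleigh or $L$-limited signals, $m=O(\log(n/\zeta))$ sequences and time $O(mn^{k+1})$ suffice. Here $k$ is the order in Theorem 1, and the hidden constants depend only on $\varepsilon$, $q$ and $L$.*

*(b) For strongly Rayleigh signals, $m=\exp(O(\varepsilon^{-18}))\log(n/\zeta)$ sequences and time $O(\varepsilon^{-18}mn^2)$ suffice.*

*Proof.* In case (a), choose for each $i$ the set of at most $k$ earlier positions that minimizes the empirical conditional entropy $\hat H(X_i\mid W_i)$. In case (b), grow greedy trees of depth $d=\lceil(5/(4\varepsilon))^{18}\rceil$ using empirical covariances. One pass over the data supplies the counts for one level of all the trees, so both running times are as stated.

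In each context, use $1-\alpha$ times the empirical distribution plus $\alpha$ times the uniform distribution, where $\alpha=\varepsilon/16$. In unseen contexts, use the uniform distribution. The entropy estimate is $\sum_i\hat H(X_i\mid W_i)$.

Let $t=k$ in case (a) and $t=d$ in case (b). By Hoeffding's inequality,
$$m=O\bigl(\beta^{-2}(t\log(qn)+\log(1/\zeta))\bigr)$$
sequences suffice, with probability $1-\zeta$, to estimate within $\beta$ the probabilities of all events that fix at most $t+1$ letters. Assume that this happens. Choose $\beta$ so that
$$\xi:=\log\frac1{1-\alpha}+q^{t+1}\beta\log\frac q\alpha\le\frac\varepsilon4.$$

Every smoothed table has entries at least $\alpha/q$. Hence, for every possible choice of contexts $W_i$, the trained table $Q$ satisfies
$$H(X_i\mid W_i)\le\mathbb E[-\log Q(X_i\mid W_i)]\le\hat H(X_i\mid W_i)+\xi\le H(X_i\mid W_i)+2\xi.\tag{5}$$
The middle inequality replaces true probabilities by frequencies. The last is the same comparison with the two distributions exchanged.

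In case (a), the chosen parents have empirical conditional entropy no larger than those of Theorem 1. By (5), the loss is at most $(\varepsilon+2\xi)n$.

In case (b), consider a node of probability $p>0$. Conditional probabilities there are estimated within $2\beta/p$, and covariances within $6\beta/p$. So the true absolute covariance of the chosen position is within $12\beta/p$ of the maximum. This also holds at unseen nodes, where $p\le\beta$. Averaged over one level, the shortfall is at most $12\cdot2^d\beta$.

Inequality (3) holds for any tree. The proof of Theorem 2 therefore goes through with an additional error of at most $12d\,2^d\beta$ per position. Taking $\beta=2^{-O(d)}$ small enough makes this at most $\varepsilon/2$, and by (5) the loss is at most $(3\varepsilon/2+2\xi)n\le2\varepsilon n$.

In both cases, (1) and (5) show that the entropy estimate lies between $H(X)-\xi n$ and $H(X)+2\varepsilon n$. □

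## 5 Conclusions

We have shown that a fixed amount of dependency is enough, up to a small loss per position, for all Rayleigh signals and all $L$-limited signals. In these classes, marginals of bounded size determine the entropy per position to any fixed accuracy, any ordering of the positions will do, and logarithmically many sequences suffice for training. For strongly Rayleigh signals, a greedy rule based on conditional covariances finds suitable dependencies. It can read exponentially fewer positions than any HOT model of the same accuracy.

**Future work.** First, the best loss per position at depth $d$ for strongly Rayleigh signals lies between constant multiples of $d^{-1}$ and $d^{-1/18}$. We do not know the right exponent, or whether polynomial depth suffices for all Rayleigh signals.

Second, our trees are shallow but have many leaves. Can strongly Rayleigh signals be learned in time polynomial in both $n$ and $1/\varepsilon$?

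Third, real splice sites show cooperation as well as compensation [10]. It would be useful to test how well $L$-limited models describe long composite signals, such as core promoters, where a loss per position is most meaningful.

## References

1. K. Alishahi and M. Barzegar. Paving property for real stable polynomials and strongly Rayleigh processes. arXiv preprint, 2020.
2. N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *Proceedings of FOCS*, 2018.
3. T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel Journal of Mathematics*, 211, 2016.
4. T. Austin and M. Podder. Gibbs measures over locally tree-like graphs and percolative entropy over infinite regular trees. *Journal of Statistical Physics*, 170, 2018.
5. A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.
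6. J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22:521–567, 2009.
7. C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proceedings of UAI*, 1996.
8. P. Brändén. Polynomials with the half-plane property and matroid theory. *Advances in Mathematics*, 216:302–320, 2007.
9. B. Brejová, D. G. Brown, and T. Vinař. Optimal DNA signal recognition models with a fixed amount of intrasignal dependency. In *Proceedings of WABI*, 2003.
10. C. Burge and S. Karlin. Prediction of complete gene structures in human genomic DNA. *Journal of Molecular Biology*, 268:78–94, 1997.
11. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.
12. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.
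13. E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18:27–35, 1998.
14. L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083, 1975.
15. Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354, 2012.
16. R. Lyons. Asymptotic enumeration of spanning trees. *Combinatorics, Probability and Computing*, 14:491–522, 2005.
17. A. Mészáros. Limiting entropy of determinantal processes. *Annals of Probability*, 48, 2020.
18. D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*. Springer, 2023.
19. D. Nam, A. Sly, and L. Zhang. Ising model on trees and factors of IID. *Communications in Mathematical Physics*, 389, 2022.
20. B. Sturmfels and P. Zwiernik. Binary cumulant varieties. *Annals of Combinatorics*, 17, 2013.
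21. J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet. Learning determinantal point processes with moments and cycles. In *Proceedings of ICML*, 2017.
22. D. G. Wagner. Negatively correlated random variables and Mason's conjecture for independent sets in matroids. *Annals of Combinatorics*, 12, 2008.
23. D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *Proceedings of STOC*, 1996.
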